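# Thermodynamics is the only non-trivial Brandão–Plenio theory with a universal second law for processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resource theories obeying the Brandão–Plenio axioms, the regularised relative entropy of resource governs the asymptotic conversion of states. In thermodynamics it also governs processes: a channel can be implemented on all inputs at once at a work cost equal to its capacity, the largest increase of free energy that it can cause. We determine which theories share this property, under asymptotically resource non-generating operations and with error measured in diamond norm. Among finite-dimensional theories whose regularised relative entropy is not identically zero, there is a dichotomy. Either the only free states are the tensor powers of one Gibbs state, and cost equals capacity for every channel, or the cost exceeds the capacity by arbitrarily large factors. In this statement the capacity is regularised and, as in thermodynamics, involves no ancillas. For entanglement we prove that the gap survives ancillas: there are bipartite channels of arbitrarily large cost that add arbitrarily little entanglement to any state, even when they act on only part of it.

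## Introduction

### Quantum resources and universal protocols

A resource theory has a second law when one function decides how its objects can be exchanged. The framework of Brandão and Plenio [1–3] provides such a law for quantum states. If the free states $\mathcal S$ obey five basic axioms, and all asymptotically resource non-generating (ARNG) operations are allowed, conversion rates are ratios of the regularised relative entropy $D^\infty(\cdot\|\mathcal S)$. The proof rests on the generalised quantum Stein's lemma [4, 5].

These protocols are designed for a known input. Lami, Regula and Takagi [6] showed that distillation does not need this knowledge, provided that the theory has a compatible tomographically complete measurement. Later work treats almost i.i.d. sources [7] and universal distillation by local operations and classical communication [8, 9]. A feature of thermodynamics thus turned out to be common to a large class of theories.

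Thermodynamics, however, is universal in a stronger sense. Faist, Berta and Brandão [10, 11] proved that many copies of any channel can be implemented, correctly on every input, at a work cost per copy equal to the largest increase of free energy that the channel can cause. The same amount of work can be extracted from the channel [12], so that processes are reversible. Faist [13] has since obtained implementations with an input-dependent cost.

Does this stronger law also extend to general resources? The reversibility of channels was raised for coherence by García Díaz et al. [14] and in general by Liu and Winter [15]. The method of [6] does not decide the matter. It estimates the input, measures it and prepares a fixed target, whereas an implementation of a channel must reproduce the dependence of the output on the input.

### Summary of results

We answer the question for all Brandão–Plenio theories in which $D^\infty$ is not identically zero. Let $C(\mathcal N)$ be the resource cost per copy of implementing a channel $\mathcal N$ universally with ARNG operations. Let $T(\mathcal N)$ be its capacity, the largest increase of $D^\infty$ per copy, without ancillas. We prove the following dichotomy.

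- If the free states are the tensor powers of one state, then $C(\mathcal N)=T(\mathcal N)$ for all channels. This is the theorem of [10, 11].
- In every other case, for each $\varepsilon>0$ some channel has $T(\mathcal N)<\varepsilon\,C(\mathcal N)$.

A second free state on any one system is therefore enough to destroy the law, even up to constant factors. No assumption on compatible measurements is needed. The result covers entanglement, magic and coherence, as well as thermodynamics with an arbitrarily small uncertainty in the Gibbs state.

One might suspect that the missing resource could be recovered with ancillas. Our second result excludes this for entanglement: we construct channels with $C(\mathcal N)\ge1/\varepsilon$ that add at most $\varepsilon$ to the regularised relative entropy of entanglement of any state, with any ancillas.

This differs from the irreversibility found by Lami and Regula [16], which concerns more restrictive operations and is already present for states. Under the operations used here, states are reversible. Our results make no claim about frameworks in which the free transformations are general superchannels, such as the theory of classical–quantum channels in [4].

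## Implementation of quantum processes

Let $\mathcal H$ have finite dimension $d$. Logarithms are natural. A sequence of sets $\mathcal S_n$ of states on $\mathcal H^{\otimes n}$ obeys the **Brandão–Plenio axioms** if:

1. each $\mathcal S_n$ is convex and closed;
2. $\mathcal S_1$ contains a state $\tau_0\ge c\mathbb 1$ with $c>0$;
3. partial traces of free states are free;
4. tensor products of free states are free;
5. permuting the factors of a free state gives a free state.

Channels map one tensor power of $\mathcal H$ to another. Taking $\mathcal H^{\otimes a}$ as the elementary system gives a theory that again obeys the axioms; we call this *regrouping*. We abbreviate
$$
f_1(\rho)=\min_{\sigma\text{ free}}D(\rho\|\sigma),\qquad f(\rho)=D^\infty(\rho\|\mathcal S)=\lim_{n\to\infty}\tfrac1nf_1(\rho^{\otimes n})\le f_1(\rho).
$$
The theory is **non-trivial** if $f>0$ somewhere, and **thermal** if $\mathcal S_n=\{\gamma^{\otimes n}\}$ for all $n$. For $X\ge0$, set
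$$
\Gamma(X)=\min\{\lambda:\ X\le\lambda\sigma,\ \sigma\text{ free}\},\qquad h(X)=\max_{\sigma\text{ free}}\operatorname{Tr}X\sigma .
$$
The function $\Gamma$ is monotone, subadditive and submultiplicative. It is invariant under permutations and does not increase under partial traces.

We use three known facts.

**(F1)** If $\rho,\rho'$ are states on $\mathcal H^{\otimes n}$ with $\frac12\|\rho-\rho'\|_1\le\varepsilon$, then $|f(\rho)-f(\rho')|\le\varepsilon n\log\frac1c+(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. See [17] and [6, Appendix C].

**(F2)** For every state $\omega$ there are states $\tilde\omega_n$ with $\|\tilde\omega_n-\omega^{\otimes n}\|_1\to0$ and $\Gamma(\tilde\omega_n)\le e^{nf(\omega)+o(n)}$ [2, 18].

**(F3)** For every state $\omega$ there are tests $0\le E_n\le\mathbb 1$ with $\operatorname{Tr}E_n\omega^{\otimes n}\to1$ and $h(E_n)\le e^{-nf(\omega)+o(n)}$ [4, 5].

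A sequence of channels $\mathcal E_n$ is ARNG if $\max_{\sigma\text{ free}}\Gamma(\mathcal E_n(\sigma))\to1$. The **universal cost** $C(\mathcal N)$ is the infimum of the rates $w$ for which there are a battery state $\omega$ with $f(\omega)>0$, integers $m_n\le nw/f(\omega)$, and ARNG channels with
$$
\big\|\mathcal E_n(\,\cdot\otimes\omega^{\otimes m_n})-\mathcal N^{\otimes n}\big\|_\diamond\to0 .
$$
The **capacity** is
$$
T(\mathcal N)=\sup_{n}\ \sup_\eta\ \frac1n\Big[f\big(\mathcal N^{\otimes n}(\eta)\big)-f(\eta)\Big],
$$
where $\eta$ is any joint state of $n$ inputs. If many copies of a known $\eta$ are supplied and only the output state matters, the bracket is the net price of distilling the input and then preparing the output. Ancillas are omitted because they are also omitted from the definition of a free operation. For example, the swap is non-entangling but creates entanglement when applied to part of a state.

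Our lower bounds concern an intermediate quantity. Let $W(\mathcal N)$ be the infimum of the $w$ for which there are completely positive, trace non-increasing maps $\mathcal N_n$ with
$$
\|\mathcal N_n-\mathcal N^{\otimes n}\|_\diamond\to0,\qquad\max_{\sigma\text{ free}}\Gamma(\mathcal N_n(\sigma))\le e^{nw+o(n)}. \tag{1}
$$
Lemma 3 shows that $T\le W\le C$.

## Main result #1: a characterisation of thermodynamics

> **Theorem 1.** Let $\mathcal S$ be a non-trivial theory on a finite-dimensional space, obeying the Brandão–Plenio axioms.
>
> (a) If $\mathcal S$ is thermal, then $C(\mathcal N)=T(\mathcal N)$ for every channel $\mathcal N$.
>
> (b) If $\mathcal S$ is not thermal, then for every $\varepsilon>0$ there is a channel $\mathcal N$ with $T(\mathcal N)<\varepsilon\,C(\mathcal N)$.

The difficulty in (b) is that the axioms give no formula for $f$, while the capacity must be bounded on entangled inputs of every length. We approach this through the convex sets of states on which $f$ vanishes.

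Suppose that a channel measures its input very weakly and writes the outcome into a resourceful state. Its capacity is controlled by how much a state with $f=0$ can *bias* the outcome. Its cost is bounded below in terms of how strongly the outcome is *correlated* with the input, because an implementation has to reproduce this correlation.

We choose the measurement using the smallest ellipsoid that encloses the zero set of $f$. John's theorem then separates the two quantities, unless the zero set is a simplex whose vertices have linearly independent supports. Any separation can be amplified without bound.

In the remaining case the zero set is such a simplex on every system. This structure is rigid enough to embed the theory of coherence, with almost free encoding and decoding, and an explicit channel finishes the argument. The complete proof is in the Appendix.

## Main result #2: irreversibility of entangling processes

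We now take $\mathcal S=\mathrm{SEP}$, the separable states, so that ARNG operations are the asymptotically non-entangling ones.

> **Theorem 2.** For every $\varepsilon>0$ there is a finite-dimensional bipartite channel $\mathcal N$, with input $AB$, such that:
>
> (a) for all finite-dimensional $A',B'$ and all states $\eta$ on $AA':BB'$,
> $$D^\infty\big((\mathcal N\otimes\mathrm{id})(\eta)\,\big\|\,\mathrm{SEP}\big)\le D^\infty(\eta\|\mathrm{SEP})+\varepsilon;$$
>
> (b) $C(\mathcal N)\ge1/\varepsilon$. The same bound holds for the net entanglement consumption of protocols that borrow a maximally entangled state of any size and return another one.

*Proof.* Let $r$ be a power of two, and let $A$ and $B$ consist of $r$ qubits each. Define
$$
J|i\rangle=|ii\rangle,\qquad P=JJ^\dagger,\qquad O_l=J\mathsf X_lJ^\dagger,
$$
where $\mathsf X_l$ is the Pauli $X$ operator on qubit $l$. For $0<t<1$ consider
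$$
\mathcal N_0(\xi)=\sum_x\operatorname{Tr}[M_x\xi]\,\omega_x,\qquad M_{l,\pm}=\frac{\mathbb 1\pm tO_l}{2r}.
$$
The outcomes $x=(l,\pm)$ are numbered from $1$ to $2r$, and $\omega_x$ projects onto $(2r)^{-1/2}\sum_{k=1}^{2r}e^{\pi\mathrm ikx/r}|kk\rangle$. Each $\omega_x$ is maximally entangled, and their uniform average is separable.

**The cost.** The state $\tau=\frac12(2^{-r}P+4^{-r}\mathbb 1)$ commutes with every $O_l$. It is an interior point of SEP, because the maximally mixed state is one [19]. Fix $t$ so small that all the states $\tau(\mathbb 1\pm tO_l)$ are separable.

Apply Corollary 5 of the Appendix with
$$
L_{l,\pm}=\mathbb 1\pm tO_l,\qquad X_{x^n}=\tfrac12\big(\mathbb 1+(2r)^n\,\omega_{x_1}\otimes\dots\otimes\omega_{x_n}\big),\qquad \varphi=\log 2r.
$$
It applies equally to blocks of $m$ copies, and gives
$$
W(\mathcal N_0^{\otimes m})\ge m\operatorname{Tr}[\tau P]\,\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}2\ge\frac{mt^2}4. \tag{2}
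$$

**An estimate for separable states.** Write $R=A'B'$. If $\sigma$ is separable across $AA':BB'$ and $\dim A=\dim B=K$, there is a separable state $\sigma''$ on $R$ such that
$$
\langle\Psi|\sigma|\Psi\rangle\le\sigma''/K\qquad\text{for all }\ |\Psi\rangle=K^{-1/2}\sum_ie^{\mathrm i\vartheta_i}|ii\rangle. \tag{3}
$$
By convexity it suffices to consider a product of unit vectors $\sum_i|i\rangle\otimes a_i$ and $\sum_i|i\rangle\otimes b_i$. Its contraction with $\Psi$ is $K^{-1/2}\sum_ie^{-\mathrm i\vartheta_i}v_i$, where $v_i=a_i\otimes b_i$ and $\sum_i\|v_i\|\le1$. By Cauchy–Schwarz, the left side of (3) is at most $K^{-1}\sum_{v_i\neq0}|v_i\rangle\langle v_i|/\|v_i\|$, which proves (3).

**The gain.** Fix $\eta$. Let $\eta_{XR}$ be the state after the measurement $M$, and let $u$ denote a uniform distribution. With $\Theta_l=\operatorname{Tr}_{AB}[O_l\eta]$,
$$
D(\eta_{XR}\|u\otimes\eta_R)=\frac1r\sum_l\chi_l(t),\qquad\chi_l(s)=\frac12\sum_\pm D(\eta_R\pm s\Theta_l\|\eta_R).
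$$
Here $D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$ also for unnormalised arguments. Put $Z_z=(\eta_R+z)^{-1/2}\Theta_l(\eta_R+z)^{-1/2}$, which has norm at most one. Then
$$
\chi_l''(s)=\frac12\sum_\pm\int_0^\infty\operatorname{Tr}\big[Z_z^2(\mathbb 1\pm sZ_z)^{-2}\big]\,\mathrm dz
$$
is non-decreasing on $[0,1)$. Since $\chi_l(0)=\chi_l'(0)=0$, it follows that $\chi_l(t)\le t^2\chi_l(1)$.

For $y\in\{\pm1\}^r$ let $|\hat y\rangle$ be the corresponding joint eigenvector of the $\mathsf X_l$. Consider the measurement
$$
G_y=J|\hat y\rangle\langle\hat y|J^\dagger+2^{-r}(\mathbb 1-P).
$$
Its $l$-th marginal is $(\mathbb 1\pm O_l)/2$, so $\chi_l(1)=\log2-H(Y_l|R)$. Strong subadditivity gives
$$
D(\eta_{XR}\|u\otimes\eta_R)\le\mu\,D(\eta_{YR}\|u\otimes\eta_R),\qquad\mu=t^2/r .
$$

Let $\sigma$ be separable with $D(\eta\|\sigma)=f_1(\eta)$. By (3), measuring $G$ on $\sigma$ gives $\sigma_{YR}\le2\,u\otimes\sigma^*$, where $\sigma^*=(\sigma''+\sigma_R)/2$ is separable. Set $\sigma'=(1-\mu)\sigma_R+\mu\sigma^*$. Using the separability of the average of the $\omega_x$, convexity and data processing,
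$$
\begin{aligned}
f_1\big((\mathcal N_0\otimes\mathrm{id})(\eta)\big)&\le D(\eta_{XR}\|u\otimes\eta_R)+D(\eta_R\|\sigma')\\
&\le\mu\,D(\eta_{YR}\|u\otimes\sigma^*)+(1-\mu)\,D(\eta_R\|\sigma_R)\\
&\le f_1(\eta)+\mu\log2 .
\end{aligned}
$$
The ancillas are arbitrary, so we may apply this to one use of the channel at a time. Doing so on tensor powers of the input shows that $\mathcal N_0^{\otimes m}\otimes\mathrm{id}$ increases $f$ by at most $mt^2\log2/r$.

**Conclusion.** Choose $r\ge(4/\varepsilon+1)/\varepsilon$, then $t$ as above, and $m=\lceil4/(\varepsilon t^2)\rceil$. The channel $\mathcal N=\mathcal N_0^{\otimes m}$ satisfies (a), and $W(\mathcal N)\ge1/\varepsilon$ by (2).

Finally, suppose that a protocol uses a maximally entangled state $\Phi_{K_n}$ and approximates $\mathcal N^{\otimes n}(\cdot)\otimes\Phi_{K_n'}$ in diamond norm. Set
$$
\mathcal N_n=\langle\Phi_{K'_n}|\,\mathcal E_n(\cdot\otimes\Phi_{K_n})\,|\Phi_{K'_n}\rangle .
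$$
By (3) and $\Gamma(\Phi_K)=K$, separable inputs satisfy $\Gamma(\mathcal N_n(\sigma))\le(1+o(1))K_n/K_n'$. Hence $\limsup_n\frac1n\log(K_n/K'_n)\ge W(\mathcal N)$. ∎

Theorem 2 uses properties specific to separable states. We do not prove that the gap survives ancillas in every non-thermal theory.

---

# Appendix

Appendix A gives lower bounds on the cost, and Appendix B studies the states on which $f$ vanishes. Appendices C and D treat the two possible geometries of these states. Appendix E assembles the proof of Theorem 1. Throughout, $\sigma_{x^n}$ means $\sigma_{x_1}\otimes\dots\otimes\sigma_{x_n}$, and likewise for other families indexed by single letters.

## A. Lower bounds on the implementation cost

**Lemma 3.** *For every channel, $T(\mathcal N)\le W(\mathcal N)\le C(\mathcal N)$.*

*Proof.* Given a protocol of rate $w$, put $\mathcal N_n=\mathcal E_n(\cdot\otimes\tilde\omega_{m_n})$, with the states of (F2). When $m_n\le\sqrt n$, use $\omega^{\otimes m_n}$ instead. These maps satisfy (1), so $W\le C$.

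Now assume (1), and let $\eta$ be a state of $n$ inputs. As $k\to\infty$, the operator $\mathcal N_{nk}(\tilde\eta_k)$ is $o(1)$-close in trace norm to $\mathcal N^{\otimes n}(\eta)^{\otimes k}$. Its value of $\Gamma$ is at most $e^{nkw+kf(\eta)+o(k)}$. Normalising it and using $f\le\log\Gamma$ and (F1) gives $f(\mathcal N^{\otimes n}(\eta))\le nw+f(\eta)$. ∎

Let $\mathsf J(\mathcal N)=\sum_{ij}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. For an input state $\tau$, put
$$
S_\tau=\sqrt\tau^{\,T}\otimes\mathbb 1,\qquad\theta=S_\tau\,\mathsf J(\mathcal N)\,S_\tau .
$$
Thus $\theta$ is the output of $\mathcal N$ on one half of a purification of $\tau$.

**Lemma 4.** *Suppose that the operators $\Omega_n>0$ satisfy $\|\log\Omega_n\|=O(n)$ and*
$$
S_\tau^{\otimes n}\,\Omega_n\,S_\tau^{\otimes n}\le\sum_j\sigma_j^T\otimes X_j,\qquad\sum_j\Gamma(\sigma_j)\,h(X_j)\le e^{o(n)},
$$
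*for some $\sigma_j,X_j\ge0$ depending on $n$. Then*
$$
W(\mathcal N)\ge\liminf_{n\to\infty}\tfrac1n\operatorname{Tr}\theta^{\otimes n}\log\Omega_n .
$$

*Proof.* Take maps as in (1) and set $\theta_n=S_\tau^{\otimes n}\mathsf J(\mathcal N_n)S_\tau^{\otimes n}$. Then
$$
\operatorname{Tr}\theta_n\Omega_n\le\sum_j\operatorname{Tr}X_j\,\mathcal N_n(\sigma_j)\le e^{nw+o(n)} .
$$
Since $\|\theta_n-\theta^{\otimes n}\|_1\to0$, we may normalise $\theta_n$ without affecting this bound. Jensen's inequality gives $\operatorname{Tr}\theta_n\log\Omega_n\le nw+o(n)$. Replacing $\theta_n$ by $\theta^{\otimes n}$ changes the left side by $o(n)$. ∎

**Corollary 5.** *Let $\mathcal N(\xi)=\sum_{x=1}^K\operatorname{Tr}[M_x\xi]\,\omega_x$. Let $\tau$ be a state, let $L_x>0$, and put $\sigma_x=\sqrt\tau L_x\sqrt\tau$. Suppose that, uniformly in $x^n$:*

- *$\Gamma(\sigma_{x^n})\le e^{o(n)}$;*
- *there are operators $X_{x^n}\ge\mathbb 1/2$ with $h(X_{x^n})\le1$ and $\operatorname{Tr}\omega_{x^n}\log X_{x^n}\ge n\varphi-o(n)$.*

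*Then*
$$
W(\mathcal N)\ge\varphi-\log K+\sum_x\operatorname{Tr}\big[\sqrt\tau M_x\sqrt\tau\,\log L_x\big]. \tag{S1}
$$

*Proof.* Apply Lemma 4 with $\Omega_n=K^{-n}\sum_{x^n}L_{x^n}^T\otimes X_{x^n}$. Testing on a power of $\tau_0$ shows that $\|X_{x^n}\|\le e^{O(n)}$, so $\|\log\Omega_n\|=O(n)$.

Here $\theta=\sum_x(\sqrt\tau M_x\sqrt\tau)^T\otimes\omega_x$. In the term of $\theta^{\otimes n}$ labelled by $x^n$, use operator monotonicity in the form
$$
\log\Omega_n\ge\log\big(K^{-n}L_{x^n}^T\otimes X_{x^n}\big).
$$
Summing over $x^n$ gives (S1). ∎

The sum in (S1) is additive under tensor powers of $M$, $\tau$ and $L$.

## B. States of zero asymptotic value

Call a state $\xi$ **null** if $f(\xi)=0$, and let $\mathcal K_a$ be the set of null states on $\mathcal H^{\otimes a}$. Null states need not be free. We show that their tensor powers are nevertheless dominated by free states up to subexponential factors, without smoothing. The argument is in the spirit of the almost power states of [2] and the blurring method of [5].

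**Lemma 6.** *Let $\mathcal H'\simeq\mathcal H$. For infinitely many $N$, let $\Phi_N\in(\mathcal H\otimes\mathcal H')^{\otimes N}$ be a symmetric unit vector whose marginal on $\mathcal H^{\otimes N}$ is free. Let $\psi_N\in\mathcal H\otimes\mathcal H'$ be unit vectors whose marginals $\zeta_N$ on $\mathcal H$ converge to $\zeta$. If $|\langle\psi_N^{\otimes N}|\Phi_N\rangle|\ge e^{-o(N)}$, then $\Gamma(\zeta^{\otimes k})=e^{o(k)}$.*

*Proof.* Fix $\alpha\in(0,\frac12)$, and then $\delta\in(0,1)$ with $4\delta^\alpha\le c$. Drop the index $N$ from the vectors and put
$$
k=\lfloor\delta N\rfloor,\qquad s=\lfloor\alpha k\rfloor,\qquad a=\langle\psi^{\otimes N}|\Phi\rangle,\qquad\phi=a^{-1}\big(\mathbb 1\otimes\langle\psi|^{\otimes(N-k)}\big)\Phi .
$$
Let $Q=\mathbb 1-|\psi\rangle\langle\psi|$. Denote by $\phi_j$ and $\Phi_j$ the components with exactly $j$ sites in the range of $Q$. Then $\phi_0=\psi^{\otimes k}$, and symmetry gives
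$$
\|\phi_j\|^2=|a|^{-2}\,\frac{\binom kj}{\binom Nj}\,\|\Phi_j\|^2\le|a|^{-2}\delta^j\|\Phi_j\|^2 .
$$

For $I\subseteq[k]$ let $Q_I$ apply $Q$ to the sites in $I$. The operator $\sum_{|I|\le s}(-1)^{|I|}Q_I$ multiplies $\phi_j$ by $\sum_{i\le s}(-1)^i\binom ji$. This number is $1$ for $j=0$, vanishes for $1\le j\le s$, and always has modulus at most $2^k$. Therefore
$$
\psi^{\otimes k}=\sum_{|I|\le s}(-1)^{|I|}Q_I\phi+v,\qquad\|v\|^2\le|a|^{-2}4^k\delta^{s+1}\le|a|^{-2}c^k. \tag{S2}
$$

The marginal of $|v\rangle\langle v|$ on $\mathcal H^{\otimes k}$ is at most $|a|^{-2}\tau_0^{\otimes k}$. Let $Y_I$ be the marginal of $Q_I|\phi\rangle\langle\phi|Q_I$. Then $\operatorname{Tr}_IY_I$ is at most $|a|^{-2}$ times a free state. The general inequality $Y_I\le d^{|I|}\,\mathbb 1_I\otimes\operatorname{Tr}_IY_I$ thus gives $\Gamma(Y_I)\le|a|^{-2}(d/c)^s$.

The decomposition (S2) has at most $2e^{kh_2(\alpha)}$ terms, where $h_2$ is the binary entropy. By Cauchy–Schwarz,
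$$
\Gamma(\zeta_N^{\otimes k})\le4e^{2kh_2(\alpha)}(d/c)^s|a|^{-2}.
$$
Moreover, $\zeta\le\zeta_N+\epsilon_N\tau_0$ with $\epsilon_N\to0$. Expanding the tensor power gives $\Gamma(\zeta^{\otimes k})\le(1+\epsilon_N)^k\,\Gamma(\zeta_N^{\otimes k})$.

The limit of $\frac1k\log\Gamma(\zeta^{\otimes k})$ exists by submultiplicativity. We have shown that it is at most $2h_2(\alpha)+\alpha\log(d/c)$. Let $\alpha\to0$. ∎

**Corollary 7.** *A state $\xi$ is null if and only if $\Gamma(\xi^{\otimes k})=e^{o(k)}$. Moreover:*

1. *the sets $\mathcal K_a$ obey the Brandão–Plenio axioms;*
2. *for any finite family of null states, $\Gamma(\xi_{x^n})\le e^{o(n)}$ uniformly in $x^n$;*
3. *$f(\rho)\le D(\rho\|\xi)$ for every null $\xi$.*

*Proof.* One direction follows from $f\le\log\Gamma$. Conversely, let $\xi$ be null, and regroup so that it is a state on $\mathcal H$. There are permutation-invariant free states $\sigma_N$ with $D(\xi^{\otimes N}\|\sigma_N)=o(N)$. The canonical purifications are symmetric and have overlap
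$$
\operatorname{Tr}\sqrt{\xi^{\otimes N}}\sqrt{\sigma_N}\ge e^{-D(\xi^{\otimes N}\|\sigma_N)/2},
$$
by monotonicity of the Petz–Rényi divergences in their order. Hence Lemma 6 applies.

Item 2 follows by grouping equal factors. It implies that $\mathcal K_a$ is convex. Closedness follows from (F1), and the other axioms from the properties of $\Gamma$. Item 3 follows from $\xi^{\otimes k}\le e^{o(k)}\sigma_k$, with $\sigma_k$ free, and operator monotonicity of the logarithm. ∎

The next lemma says that a state of small resource has few marginals far from $\mathcal K_1$. Related robustness statements appear in [7, 20]. The passage to a tensor power with large overlap follows the idea of the de Finetti reduction in [21].

**Lemma 8.** *Let $O_1,\dots,O_r$ be Hermitian operators on $\mathcal H$ such that*
$$
q(\xi):=\sum_l(\operatorname{Tr}O_l\xi)^2\le1\qquad\text{for all }\xi\in\mathcal K_1 .
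$$
*For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, for all $n$ and all states $\eta$ on $\mathcal H^{\otimes n}$ with single-site marginals $\eta_i$,*
$$
\sum_{i=1}^nq(\eta_i)\le(1+\varepsilon)n+c_\varepsilon f(\eta).
$$

*Proof.* Fix $\delta>0$ and a unit vector $v\in\mathbb R^r$, and put $Y=\sum_lv_lO_l$. Let $E_N$ be the spectral projector of $\frac1N\sum_iY^{(i)}$ onto $[1+\delta,\infty)$. We claim that $h(E_N)\le e^{-\mu N}$ for some $\mu>0$ and all large $N$.

Otherwise, $\operatorname{Tr}E_N\sigma_N\ge e^{-o(N)}$ along a subsequence, for some permutation-invariant free states $\sigma_N$. Their symmetric purifications satisfy
$$
\Phi_N=\binom{N+d^2-1}{N}\int\langle\psi^{\otimes N}|\Phi_N\rangle\,\psi^{\otimes N}\,\mathrm d\psi .
$$
Apply $E_N$ and take norms. We find unit vectors $\psi_N$, with marginals $\zeta_N$, for which both $|\langle\psi_N^{\otimes N}|\Phi_N\rangle|$ and $\operatorname{Tr}E_N\zeta_N^{\otimes N}$ are at least $e^{-o(N)}$.

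A limit point $\zeta$ of the $\zeta_N$ is null by Lemma 6, so $\operatorname{Tr}Y\zeta\le1$. But Hoeffding's inequality forces $\operatorname{Tr}Y\zeta\ge1+\delta$. This contradiction proves the claim.

Now let $I=\{i:\operatorname{Tr}Y\eta_i\ge1+2\delta\}$. If $I$ is non-empty, the law of large numbers shows that $E_{k|I|}$ accepts $\eta_I^{\otimes k}$ with probability tending to one. Data processing gives
$$
f(\eta)\ge f(\eta_I)\ge\mu|I| .
$$

For small $\delta$, there is a finite set of unit vectors such that every $b\in\mathbb R^r$ with $|b|^2>1+\varepsilon$ has $v\cdot b\ge1+2\delta$ for one of them. The number of sites with $q(\eta_i)>1+\varepsilon$ is therefore at most a constant times $f(\eta)$. Since $q$ is bounded, the lemma follows. ∎

## C. Irreversibility from weak measurements

A **probe with parameter $\kappa$** on $\mathcal H^{\otimes a}$ consists of a full-rank null state $\tau$ and Hermitian operators $O_l,\Delta_l$, for $l=1,\dots,r$. We require that $\operatorname{Tr}\tau O_l=0$, that $\tau\pm s\Delta_l\in\mathcal K_a$ for small $s$, and that
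$$
\max_{\xi\in\mathcal K_a}\sum_l(\operatorname{Tr}O_l\xi)^2\le1,\qquad\sum_l\operatorname{Tr}O_l\Delta_l=1,\qquad\sum_l\operatorname{Tr}\Delta_l\tau^{-1}\Delta_l\le\kappa. \tag{S3}
$$
Call $\mathcal K_a$ **split** if it is the convex hull of states whose supports form a direct-sum decomposition of $\mathcal H^{\otimes a}$. The decomposition need not be orthogonal.

**Lemma 9.** *If $\mathcal K_a$ is not split, there is a probe with parameter $\kappa<1$.*

*Proof.* A single full-rank state forms a split set, so $\mathcal K_a$ has affine dimension $r\ge1$. Choose affine coordinates $\xi\mapsto(\operatorname{Tr}O_l\xi)_{l=1}^r$ in which the ellipsoid of least volume containing $\mathcal K_a$ is the unit ball.

John's theorem [22] provides states $\xi_i\in\mathcal K_a$, whose coordinates are distinct unit vectors $u_i$, and weights $p_i>0$ with
$$
\sum_ip_i=1,\qquad\sum_ip_iu_i=0,\qquad\sum_ip_iu_iu_i^T=\mathbb 1/r .
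$$
Set $\tau=\sum_ip_i\xi_i$ and $\Delta_l=\sum_ip_iu_{il}\xi_i$. The $u_i$ span $\mathbb R^r$ affinely, so $\tau$ lies in the relative interior of $\mathcal K_a$. As $\mathcal K_a$ contains a full-rank state, $\tau$ has full rank. All the conditions for a probe, apart from the last one in (S3), hold by construction.

Consider the measurement $E_i=p_i\tau^{-1/2}\xi_i\tau^{-1/2}$ and the operators $L_l=\tau^{-1/2}\Delta_l\tau^{-1/2}=\sum_iu_{il}E_i$. We have
$$
\mathbb 1-\sum_lL_l^2=\sum_{l,i}(L_l-u_{il})\,E_i\,(L_l-u_{il})\ge0 .
$$
Thus $\kappa:=\sum_l\operatorname{Tr}\Delta_l\tau^{-1}\Delta_l=\sum_l\operatorname{Tr}\tau L_l^2$ is at most one.

Suppose that $\kappa=1$. Then $L_lE_i=u_{il}E_i$ for all $l,i$. Since the $u_i$ are distinct, the $E_i$ have orthogonal ranges; since they sum to $\mathbb 1$, they are projectors. The supports of the states $\xi_i=\sqrt\tau E_i\sqrt\tau/p_i$ therefore form a direct sum.

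Every $\xi\in\mathcal K_a$ is an affine combination of the $\xi_i$. Positivity of $\tau^{-1/2}\xi\tau^{-1/2}$ makes the coefficients non-negative. So $\mathcal K_a$ is split, contrary to assumption. ∎

To a probe and a small $t>0$ we associate the measurement
$$
M_{l,\pm}=\frac{\mathbb 1\pm tO_l}{2r}. \tag{S4}
$$
We keep the notation $q$ of Lemma 8, and write $q_{\max}$ for its maximum over all states. If the sites in a set $S$ of a state $\eta$ are measured with outcome $x_S$, we denote the conditional state of the other sites by $\eta^{x_S}$.

The following amplification uses the conditioning argument known as correlation rounding [23].

**Lemma 10.** *If there is a probe with parameter $\kappa<1$, there are probes with arbitrarily small parameter.*

*Proof.* Regroup so that the probe lives on $\mathcal H$. We first show that
$$
\limsup_{n\to\infty}\ \max_{\xi\in\mathcal K_n}\ \frac1{n(n-1)}\sum_{i\ne j}\sum_{l,l'}\big(\operatorname{Tr}\xi\,O_l^{(i)}O_{l'}^{(j)}\big)^2\le1. \tag{S5}
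$$

Fix a small $t$ and measure (S4) on every site of $\xi$, with outcomes $X_i$. When $X_i=(l,\pm)$, set $Y_i=\pm(r/t)e_l\in\mathbb R^r$. The inner sum in (S5) is the squared Hilbert–Schmidt norm $\|\mathbb E\,Y_iY_j^T\|_2^2$.

Choose a uniformly random set $S$ of size $m$, and distinct random sites $i,j\notin S$. The average of $I(X_i:X_j|X_S)$ is the decrease in the average of $H(X_i|X_S)$ when $m$ grows by one. These decreases sum to at most $\log2r$. Hence for some $m<\sqrt n$ the average of $I(X_i:X_j|X_S)$ is at most $\log(2r)/\lfloor\sqrt n\rfloor$. Fix this $m$.

By Jensen's and Pinsker's inequalities, the average in (S5) is at most
$$
\mathbb E\,\big\|\mathbb E[Y_iY_j^T|X_S]\big\|_2^2\le\mathbb E\big[q(\xi_i^{x_S})\,q(\xi_j^{x_S})\big]+o(1)\le\mathbb E\,\bar q^{\,2}+o(1),
$$
where $\bar q$ is the mean of $q(\xi_i^{x_S})$ over $i\notin S$. The errors are uniform in $\xi$.

We have $\xi^{x_S}\le\xi_{S^c}/\Pr(x_S)$, and $\xi_{S^c}$ is null. Corollary 7 gives $\mathbb Ef(\xi^{x_S})\le m\log2r$. By Lemma 8, $\mathbb E(\bar q-1-\varepsilon)_+=o(1)$ for every $\varepsilon>0$. Together with $\bar q\le q_{\max}$, this proves (S5).

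Now put $\lambda=\kappa^{-1/4}>1$. On $\mathcal H^{\otimes n}$ take the state $\tau^{\otimes n}$ and, for all $i\ne j$ and $l,l'$, the operators
$$
O'=\frac{O_l^{(i)}O_{l'}^{(j)}}{\lambda\sqrt{n(n-1)}},\qquad\Delta'=\frac{\lambda\,\Delta_l^{(i)}\otimes\Delta_{l'}^{(j)}\otimes\tau^{\otimes(n-2)}}{\sqrt{n(n-1)}} .
$$
Small perturbations along $\Delta'$ are null. Indeed, $\tau\otimes\tau\pm s^2\Delta_l\otimes\Delta_{l'}$ is the average of $(\tau+s\Delta_l)\otimes(\tau\pm s\Delta_{l'})$ and $(\tau-s\Delta_l)\otimes(\tau\mp s\Delta_{l'})$.

For large $n$, (S5) gives the first condition in (S3). The other two sums factorise: the second equals $1$, and the third is at most $\lambda^2\kappa^2=\kappa^{3/2}$. Iterating proves the lemma. ∎

**Lemma 11.** *Fix a probe, and let $\mathcal M$ be the measurement channel of (S4). For all sufficiently small $t$, all $n$, and all states $\eta$ of $n$ inputs,*
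$$
D\big(\mathcal M^{\otimes n}(\eta)\,\big\|\,u^{\otimes n}\big)\le f(\eta)+nt^2/r .
$$

*Proof.* Regroup so that the probe lives on $\mathcal H$. All implicit constants below are independent of $n$ and $\eta$. For one site, Taylor expansion gives
$$
D(\mathcal M(\xi)\|u)\le(1+O(t^2))\,\frac{t^2}{2r}\,q(\xi).
$$
Averaging the chain rule over all orderings of the sites,
$$
D\big(\mathcal M^{\otimes n}(\eta)\big\|u^{\otimes n}\big)\le(1+O(t^2))\frac{t^2}{2r}\sum_{m=0}^{n-1}\ \mathop{\mathbb E}_{|S|=m,\ x_S}\ \frac1{n-m}\sum_{i\notin S}q(\eta_i^{x_S}). \tag{S6}
$$

Each $2rM_x$ lies between $(1-O(t))\mathbb 1$ and $(1+O(t))\mathbb 1$, so $\eta^{x_S}\le e^{O(t)n}\eta_{S^c}$. Let $\sigma$ be an optimal free state for $\eta_{S^c}$. Then
$$
\mathbb E_{x_S}f(\eta^{x_S})\le\mathbb E_{x_S}D(\eta^{x_S}\|\sigma)=D(\eta_{S^c}\|\sigma)+\mathbb E_{x_S}D(\eta^{x_S}\|\eta_{S^c})\le f_1(\eta)+O(t)n .
$$

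Fix $\delta>0$ with $\delta(q_{\max}+1)\le\frac12$. Bound the terms of (S6) with $n-m<\delta n$ by $q_{\max}$, and the others by Lemma 8. The sum over $m$ is at most
$$
\tfrac32n+\frac{c_\delta}\delta\big(f_1(\eta)+O(t)n\big).
$$
For small $t$, the right side of (S6) is therefore at most $f_1(\eta)+nt^2/r$. Apply this to $\eta^{\otimes k}$, divide by $k$, and let $k\to\infty$. ∎

It remains to record the outcome so that each value is costly while the uniform mixture is nearly free. The convex-split argument [24] and position-based coding [25] achieve this in every non-trivial theory.

**Proposition 12.** *If a non-trivial theory has a probe with parameter $\kappa$, then some channel satisfies $T(\mathcal N)<3\kappa\,W(\mathcal N)$.*

*Proof.* **The channel.** Fix $\omega$ with $f(\omega)>0$. By (F1) and (F2), both $f(\tilde\omega_j)$ and $\log\Gamma(\tilde\omega_j)$ equal $jf(\omega)+o(j)$. For large $m$, set $K=(2r)^m$. Let $\nu=\tilde\omega_j$ for the largest $j$ with $\Gamma(\tilde\omega_j)\le K$. Then there is a free state $\sigma$ with
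$$
\nu\le K\sigma,\qquad f(\nu)\ge\log K-o(m).
$$
For $x=1,\dots,K$, let
$$
\omega_x=\sigma^{\otimes(x-1)}\otimes\nu\otimes\sigma^{\otimes(K-x)} .
$$
Let $\mathcal G$ prepare $\omega_x$ on input $x$, and define $\mathcal N=\mathcal G\circ\mathcal M^{\otimes m}$.

**Its capacity.** For a distribution $p$, data processing on slot $x$ and operator monotonicity give
$$
\begin{aligned}
D(\mathcal G(p)\|\sigma^{\otimes K})&=\sum_xp_x\big[D(\nu\|\sigma)-D(\omega_x\|\mathcal G(p))\big]\\
&\le\sum_xp_x\big[D(\nu\|\sigma)-D\big(\nu\,\big\|\,p_x\nu+(1-p_x)\sigma\big)\big]\\
&\le\sum_xp_x\log(1+Kp_x)\\
&\le D(p\|u)+\log2 .
\end{aligned}
$$
The last step is Jensen's inequality. For a joint distribution $p$ with marginals $p_1,\dots,p_n$, it follows that
$$
\begin{aligned}
D\big(\mathcal G^{\otimes n}(p)\big\|\sigma^{\otimes Kn}\big)&=D\Big(\mathcal G^{\otimes n}(p)\,\Big\|\,\bigotimes_i\mathcal G(p_i)\Big)+\sum_iD(\mathcal G(p_i)\|\sigma^{\otimes K})\\
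&\le D(p\|u^{\otimes n})+n\log2 .
\end{aligned}
$$
Lemma 11 now yields
$$
T(\mathcal N)\le mt^2/r+\log2. \tag{S7}
$$

**Its cost.** Let $E_n$ be the tests of (F3) for $\nu$. Let $X_{x^n}$ act as $\frac12(\mathbb 1+E_n/h(E_n))$ on slots $x_1,\dots,x_n$ of the $n$ outputs, and as the identity elsewhere. The axioms give $h(X_{x^n})\le1$. By concavity of the logarithm,
$$
\log X_{x^n}\ge-\log2-E_n\log h(E_n).
$$
So Corollary 5 can be used with $\varphi=f(\nu)$.

Take $L_{l,\pm}=\mathbb 1\pm(t/\kappa)\,\tau^{-1/2}\Delta_l\tau^{-1/2}$. For small $t$ these are positive definite, and the states $\sqrt\tau L_{l,\pm}\sqrt\tau=\tau\pm(t/\kappa)\Delta_l$ are null. Corollary 7 supplies the remaining hypothesis of Corollary 5. Expanding the logarithm and using (S3),
$$
\begin{aligned}
\sum_{l,\pm}\operatorname{Tr}\big[\sqrt\tau M_{l,\pm}\sqrt\tau\log L_{l,\pm}\big]&=\frac{t^2}r\sum_l\Big[\frac{\operatorname{Tr}O_l\Delta_l}\kappa-\frac{\operatorname{Tr}\Delta_l\tau^{-1}\Delta_l}{2\kappa^2}\Big]+O(t^3)\\
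&\ge\frac{t^2}{2r\kappa}-O(t^3).
\end{aligned}
$$
Applying (S1) to the $m$-th tensor powers of $M$, $\tau$ and $L$,
$$
W(\mathcal N)\ge m\Big(\frac{t^2}{2r\kappa}-O(t^3)\Big)-o(m).
$$
Compare with (S7), choosing first $t$ small and then $m$ large. ∎

## D. Theories in which every null set is split

The model example is coherence, where the free states of $n$ qubits are the diagonal ones. We write $f_{\rm c}$ and $W_{\rm c}$ for $f$ and $W$ in that theory. The relative entropy of coherence is additive, so $f_{\rm c}(\rho)$ is the minimum of $D(\rho\|\sigma)$ over diagonal states $\sigma$. We need an example whose cost bound is stable under perturbations.

**Lemma 13.** *For every power of two $k$, there is a channel $\mathcal N_0$ from $k$ qubits to $k+1$ qubits such that:*

1. *$f_{\rm c}((\mathcal N_0\otimes\mathrm{id})(\eta))\le f_{\rm c}(\eta)+\log24$ for all states $\eta$, with any number of ancillary qubits;*
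2. *$W_{\rm c}(\mathcal N')\ge\log(k/2)$ for all channels $\mathcal N'$ sufficiently close to $\mathcal N_0$.*

*Proof.* Let $N=2^k$, and label the input basis by $s\in\{\pm1\}^k$. Define an isometry $V:\mathbb C^k\to\mathbb C^N$ by
$$
Vv=N^{-1/2}\sum_s(s\cdot v)\,|s\rangle,\qquad P=VV^\dagger,\qquad Q=\mathbb 1-P.
$$
Identify half of the output basis with the product basis of $\mathbb C^k\otimes\mathbb C^{N/k}$, and let $|\!\perp\rangle$ be a basis vector in the other half. With $|+\rangle$ the uniform superposition in $\mathbb C^{N/k}$, set
$$
\mathcal N_0(X)=V^\dagger XV\otimes|+\rangle\langle+|\ +\ \operatorname{Tr}[QX]\,|\!\perp\rangle\langle\perp\!| .
$$

*Item 1.* Let $g>0$ be diagonal, with entries of mean one. For a unit vector $v$ we have $\mathbb E_s|s\cdot v|^4\le3$. Cauchy–Schwarz therefore gives $P\sqrt gP\le\sqrt3\,P$. Also $Q\sqrt gQ\le(QgQ)^{1/2}$. Hence
$$
\sqrt g\le2(P\sqrt gP+Q\sqrt gQ)\le\sqrt{12}\,(P+QgQ)^{1/2},
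$$
and so
$$
\log g\le\log12+\log(P+QgQ). \tag{S8}
$$

Let $\sigma$ be a full-rank diagonal state on the input $A$ and the ancilla $R$. Define
$$
\tilde\sigma=\frac PN\otimes\sigma_R+Q\sigma Q,\qquad\sigma'=\frac12\Big(\frac{\mathbb 1_N}N+|\!\perp\rangle\langle\perp\!|\Big)\otimes\sigma_R .
$$
Applying (S8) for each basis vector of $R$ gives $\log\sigma\le\log12+\log\tilde\sigma$.

The relative entropy of the output with respect to the diagonal state $\sigma'$ is
$$
\log2+D\Big(P\eta P\,\Big\|\,\frac PN\otimes\sigma_R\Big)+D\big(\operatorname{Tr}_AQ\eta Q\,\big\|\,\sigma_R\big).
$$
Since $\operatorname{Tr}_AQ\sigma Q\le\sigma_R$, the last term is at most $D(Q\eta Q\|Q\sigma Q)$. By data processing under the pinching $\{P,Q\}$, the whole expression is at most
$$
\log2+D(\eta\|\tilde\sigma)\le\log24+D(\eta\|\sigma).
$$
Take the infimum over $\sigma$.

*Item 2.* Use the input state $\tau=P/k$ in Lemma 4. For $\mathcal N_0$, the state $\theta$ is pure, with vector
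$$
|\theta\rangle=N^{-1/2}\sum_s|s\rangle\otimes|b_s\rangle,\qquad|b_s\rangle=k^{-1/2}s\otimes|+\rangle .
$$
It satisfies $S_\tau|\theta\rangle=k^{-1/2}|\theta\rangle$ and lies in the range of the projector $\sum_s|s\rangle\langle s|\otimes|b_s\rangle\langle b_s|$. With $\Omega=\frac k2(|\theta\rangle\langle\theta|+\mathbb 1/N)$, we get
$$
S_\tau\Omega S_\tau\le\sum_s|s\rangle\langle s|\otimes X_s,\qquad X_s=\tfrac12\big(|b_s\rangle\langle b_s|+\mathbb 1/N\big).
$$
All diagonal entries of $X_s$ are at most $1/N$. Thus $\Omega_n=\Omega^{\otimes n}$ satisfies the hypotheses of Lemma 4, which do not involve the channel. Every $\mathcal N'$ therefore obeys
$$
W_{\rm c}(\mathcal N')\ge\operatorname{Tr}\big[S_\tau\mathsf J(\mathcal N')S_\tau\log\Omega\big].
$$
The right side is continuous in $\mathcal N'$ and is strictly larger than $\log(k/2)$ at $\mathcal N_0$. ∎

**Proposition 14.** *Suppose that every $\mathcal K_a$ is split and that some $\mathcal K_a$ has more than one element. Then, for every power of two $k$, there is a channel with*
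$$
T(\mathcal N)\le\log24+1,\qquad W(\mathcal N)\ge\log(k/2)-1 .
$$

*Proof.* Regroup so that $\mathcal K_1$ has at least two vertices. Denote its vertices by $\xi_0,\xi_1,\dots$ and their supports by $\mathcal H_0,\mathcal H_1,\dots$

**Structure of the free states.** Each product $\xi_{i^n}$ is null. It is therefore a mixture of vertices of $\mathcal K_n$, all supported in $\mathcal H_{i^n}=\mathcal H_{i_1}\otimes\dots\otimes\mathcal H_{i_n}$.

Every vertex of $\mathcal K_n$ occurs in some such mixture. Indeed, the spaces $\mathcal H_{i^n}$ span $\mathcal H^{\otimes n}$, whereas the supports of a proper subset of the vertices do not. Consequently, every free state is a mixture of states each supported in a single $\mathcal H_{i^n}$.

**Encoding a qubit.** Let $P_i$ be the orthogonal projector onto $\mathcal H_i$. There is $\lambda\in(0,1)$ with $\|P_iP_j\|\le\lambda$ for all $i\ne j$. For an integer $m$, put
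$$
\epsilon=\lambda^m,\qquad G=\mathcal H_0^{\otimes m}\otimes\mathcal H_1^{\otimes m},\qquad\xi=\xi_0^{\otimes m}\otimes\xi_1^{\otimes m}.
$$
Let $J_0:G\to\mathcal H^{\otimes2m}$ be the inclusion, and let $J_1$ be $J_0$ followed by the exchange of the two halves. The operator $J=\langle0|\otimes J_0+\langle1|\otimes J_1$ satisfies $\|J^\dagger J-\mathbb 1\|\le\epsilon$. Define
$$
\begin{aligned}
\mathrm{Enc}(X)&=\frac{J(X\otimes\xi)J^\dagger}{1+\epsilon}+\operatorname{Tr}[FX]\,\tau_0^{\otimes2m},\\
\mathrm{Dec}(Y)&=\frac{\operatorname{Tr}_G[J^\dagger YJ]}{1+\epsilon}+\operatorname{Tr}[F'Y]\,|0\rangle\langle0| ,
\end{aligned}
$$
where $F,F'\ge0$ make the maps trace preserving. As $m\to\infty$, $\mathrm{Dec}\circ\mathrm{Enc}$ tends to the identity channel of a qubit.

Both $\mathrm{Enc}(|0\rangle\langle0|)$ and $\mathrm{Enc}(|1\rangle\langle1|)$ are null. Corollary 7 and data processing give, for all diagonal states $\pi$ and all states $\zeta$,
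$$
\Gamma(\mathrm{Enc}^{\otimes n}(\pi))\le e^{o(n)},\qquad f(\mathrm{Enc}^{\otimes n}(\zeta))\le f_{\rm c}(\zeta). \tag{S9}
$$

**The decoder is almost free.** Let $\Pi$ project onto some $\mathcal H_{i^{2m}}$. The string $i^{2m}$ differs from one of $0^m1^m$ and $1^m0^m$ in at least $m$ places. Hence one of the operators $V_y=|y\rangle\otimes J_y^\dagger\Pi$ has norm at most $\epsilon$; say it is $V_1$, the other case being analogous.

Since $J^\dagger\Pi=V_0+V_1$, the map $Y\mapsto\mathrm{Dec}(\Pi Y\Pi)$ is dominated in the completely positive order by
$$
Y\mapsto\operatorname{Tr}_G\big[V_0YV_0^\dagger+\epsilon^{-1}V_1YV_1^\dagger\big]+\operatorname{Tr}[\Pi F'\Pi Y]\,|0\rangle\langle0| .
$$
This map has diagonal outputs. It multiplies traces by at most $1+2\epsilon$, because
$$
\Pi F'\Pi=\Pi-\frac{V_0^\dagger V_0+V_1^\dagger V_1}{1+\epsilon}.
$$

The domination and both properties pass to tensor products. By the structure of the free states, $\mathrm{Dec}^{\otimes n}(\sigma)$ is at most $e^{2\epsilon n}$ times a diagonal state whenever $\sigma$ is free. Data processing, applied to tensor powers of $\eta$, gives
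$$
f_{\rm c}(\mathrm{Dec}^{\otimes n}(\eta))\le f(\eta)+2\epsilon n. \tag{S10}
$$

**Transferring the example.** Set
$$
\mathcal N=\mathrm{Enc}^{\otimes(k+1)}\circ\mathcal N_0\circ\mathrm{Dec}^{\otimes k}.
$$
Combining (S9), (S10) and item 1 of Lemma 13, applied to one use at a time, gives $T(\mathcal N)\le\log24+2\epsilon k$.

Take maps $\mathcal N_n$ satisfying (1) for $\mathcal N$, and compose them with encoders at the input and decoders at the output. By (S9) and the bound on the decoder, the resulting maps satisfy (1) in the theory of coherence, at rate $w+2\epsilon(k+1)$, for the channel
$$
\mathcal N'=(\mathrm{Dec}\circ\mathrm{Enc})^{\otimes(k+1)}\circ\mathcal N_0\circ(\mathrm{Dec}\circ\mathrm{Enc})^{\otimes k}.
$$
As $m\to\infty$ we have $\mathcal N'\to\mathcal N_0$ and $\epsilon\to0$. Item 2 of Lemma 13 gives $W(\mathcal N)\ge\log(k/2)-2\epsilon(k+1)$ for large $m$, and both claims follow. ∎

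## E. Proof of Theorem 1

**Part (a).** Here $f$ is the relative entropy to the appropriate power of $\gamma$. Let $\mathcal N$ map $\mathcal H^{\otimes a}$ to $\mathcal H^{\otimes b}$, and put
$$
T_1=\max_\rho\big[f(\mathcal N(\rho))-f(\rho)\big],\qquad0\le T_1\le T(\mathcal N).
$$
The theorem of Faist, Berta and Brandão [11, Section 6] gives, for every $\delta>0$, completely positive trace non-increasing maps $\mathcal N_n$ such that $\|\mathcal N_n-\mathcal N^{\otimes n}\|_\diamond\to0$ and, for large $n$,
$$
\mathcal N_n(\gamma^{\otimes an})\le e^{n(T_1+\delta)}\gamma^{\otimes bn}.
$$

Fix $\omega$ with $f(\omega)>0$, and take $m_n=\lfloor n(T_1+2\delta)/f(\omega)\rfloor$. Let $\mathcal E_n$ apply the test $E_{m_n}$ of (F3) to the battery and, on acceptance, apply $\mathcal N_n$ to the input. All remaining probability is assigned to the output $\gamma^{\otimes bn}$.

On the battery $\omega^{\otimes m_n}$, this implements $\mathcal N^{\otimes n}$ with vanishing error. On the free state, its output is at most $(1+e^{-n\delta+o(n)})\gamma^{\otimes bn}$, so the sequence is ARNG. Hence $C(\mathcal N)\le T_1\le T(\mathcal N)$, and Lemma 3 gives equality.

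**Part (b).** The theory is not thermal, so some $\mathcal S_a$ has more than one element, and hence so does $\mathcal K_a$.

If some null set is not split, Lemmas 9 and 10 give a probe with parameter $\kappa\le\varepsilon/3$. Proposition 12 then gives a channel with $T(\mathcal N)<\varepsilon W(\mathcal N)$.

If every null set is split, Proposition 14 gives such a channel once $k$ is large enough.

In both cases Lemma 3 yields $T(\mathcal N)<\varepsilon\,C(\mathcal N)$. ∎
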